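# How much information can $n$ samples select? A minimax law for $\alpha$-fair multi-label feature selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information-theoretic feature selection is usually justified by submodularity: if the information that a subset carries about each label has diminishing returns, greedy selection of $k$ features is a $(1-1/e)$-approximation. That guarantee presupposes exact information values. We determine what remains of it when the selector has $n$ samples of features with $B$ values each. As $k\to\infty$, the best ratio that any method can guarantee, up to a vanishing additive error, is exactly $\min\{1,\log_B n/k\}$. This holds for every $B\ge2$ and every $\alpha$-fair welfare, from utilitarian to max–min. A constant ratio therefore needs exponentially many samples, even with binary features, one binary label and exactly submodular information. The optimal ratio is attained by a filter that estimates only the information of subsets of about $\log_B n$ features. The lower bound rests on a construction that turns the joint entropy of the features into exactly submodular information about a single bit, without enlarging their alphabet.

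**Keywords:** Multi-label learning; Feature selection; Mutual information; $\alpha$-fairness; Submodularity; Sample complexity

## 1. Introduction

A multi-label feature selector chooses $k$ of $d$ features to serve $q$ labels. Information-theoretic selectors value a subset $S$ by the mutual informations $I(X_S;Y_l)$. Their theory assumes that these set functions are submodular and can be evaluated [1, 2]. Their practice replaces them by terms involving two or three variables [3, 4], because larger contingency tables cannot be filled. Tang [5] recently organised a dozen multi-label criteria by an $\alpha$-fair welfare of the per-label informations. That paper proves a $(1-1/e)$ guarantee for every finite $\alpha\ge0$ under submodularity, and names estimation as its main limitation.

We ask the question that lies between the theory and the practice: *if every label's information is submodular, how much of the optimal welfare can be secured from $n$ samples?* The usual hard examples, such as parities, do not answer it. They rely on features that are useless alone and informative together, which submodularity forbids. Nor is it enough to show that information is hard to estimate, since a selector need not know the value of the set it returns.

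The answer is the fraction $\log_B n/k$. Our contributions are as follows.

1. **Minimax law.** We find the optimal ratio, including its leading constant, for all $\alpha\in[0,\infty]$. We also find the corresponding Bayes Hamming loss (Section 3).
2. **Algorithm.** A filter of order about $\log_B n$ attains this ratio. No wrapper, embedded method or improved estimator has an asymptotically better worst case (Section 4).
3. **Construction.** We convert entropy functions into exactly submodular information functions of one binary label (Section 5).
4. **Lower bound.** There are submodular instances in which $k$ features almost determine the label, yet a given selector obtains only $\log_B n/k+o(1)$ bits. This persists if it may return $k^c$ features, for any fixed $c$ (Section 6).

## 2. Related work

**Submodular feature selection.** Krause and Guestrin [2] prove submodularity under conditional independence and evaluate information in a known model. Amiridi et al. [6] first fit a latent-class model. Tang [5] aggregates over labels, and Lyu et al. [7] over populations, by a welfare function. We know of no earlier superpolynomial sample lower bound for selection when the label information is submodular and the alphabet is fixed.

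**Restricted access to a submodular function.** The closest result is that of Downie et al. [8]. An algorithm that sees only the values of sets of size at most $r$ cannot beat the ratio $r/k$. Our hard information function approximates a multiple of their function $|S\cap T|+\min\{|S\setminus T|,r\}$. Their bound does not apply to data, because each sample displays all $d$ features jointly and may reveal structure that no low-order information value shows. In optimisation from samples [9] one observes sets together with their values, which is a different model.

**Estimating entropy and information.** Poissonisation and moment matching give lower bounds for estimating support size and entropy [10, 11, 12]. Section 6 adapts this method to hide a subset. McAllester and Stratos [13] show that $n$ samples cannot certify more than $O(\log n)$ bits of mutual information. That is no restriction for a binary label.

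**Prescribing the value of every subset.** Cover and Van Campenhout [14] realise every monotone ordering of subsets by Bayes error. Non-perfect secret sharing realises every monotone information profile [15], with no fixed bound on the alphabets. We use normalised random measures [16], whose expected entropies are familiar from Bayesian entropy estimation [17].

## 3. Fair allocation of information from a finite sample

### 3.1 Notation and background

The features $X_1,\dots,X_d$ take values in $\{0,\dots,B-1\}$ and the labels $Y_1,\dots,Y_q$ in $\{\pm1\}$. Entropies are in nats. The binary entropy $h$ satisfies $h(t)\le 2\ln2\,\sqrt{t(1-t)}$. The *coverage* of label $l$ is measured in bits:
$$F_l(S)=I(X_S;Y_l)/\ln 2\in[0,1].$$
A set function $f$ is submodular if and only if
$$\Delta_{ij}f(S):=f(S\cup\{i,j\})-f(S\cup\{i\})-f(S\cup\{j\})+f(S)\le0$$
for all $S$ and all distinct $i,j\notin S$.

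For a finite measure $\sigma$ of total mass $|\sigma|$ and a discrete statistic $Z$, put
$$H_\sigma(Y\mid Z)=\sum_{z,y}\sigma(z,y)\ln\frac{\sigma(z)}{\sigma(z,y)},\qquad \mathrm{err}_\sigma(S)=\sum_{x_S}\min_y\sigma(x_S,y).$$
Both are concave and homogeneous in $\sigma$. For a probability law they are the conditional entropy and the Bayes error. Let $M$ indicate which of two measures $\sigma,\sigma'$ a draw from their sum came from. Since $0\le I(Y;M\mid Z)\le H(M\mid Z)$,
$$0\le H_{\sigma+\sigma'}(Y\mid Z)-H_\sigma(Y\mid Z)-H_{\sigma'}(Y\mid Z)\le H_{\sigma+\sigma'}(M\mid Z)\le|\sigma+\sigma'|\,h\!\Big(\frac{|\sigma'|}{|\sigma+\sigma'|}\Big).\tag{1}$$

We use the inequalities of Fano, Hoeffding and McDiarmid, and the following Chernoff bound. Take a sum of independent terms in $[0,b]$, or a compound Poisson variable with jumps in $[0,b]$, whose mean is $p$. It has relative deviation above $\eta\le1$ with probability at most $2e^{-\eta^2p/(3b)}$.

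### 3.2 The $\alpha$-fair objective

Fix $\varepsilon>0$ and positive weights $w_l$ with sum one. For $\alpha\in[0,\infty]$ let
$$W_\alpha(x)=\Big(\sum_l w_l(x_l+\varepsilon)^{1-\alpha}\Big)^{1/(1-\alpha)}-\varepsilon,$$
with the geometric mean at $\alpha=1$ and the minimum at $\alpha=\infty$. This function is non-decreasing and concave, and $W_\alpha(t,\dots,t)=t$. Write
$$W_\alpha(S)=W_\alpha(F_1(S),\dots,F_q(S)),\qquad \mathrm{OPT}=\max_{|S|\le k}W_\alpha(S).$$
For finite $\alpha$, the objective of [5] with raw coverage is $\Phi_\alpha=\phi_\alpha(W_\alpha)$, where $\phi_\alpha(x)=\int_0^x(t+\varepsilon)^{-\alpha}dt$. Thus $W_\alpha$ is the same objective expressed in bits.

A *selector* is any map, possibly randomised, from $n$ independent samples of $(X,Y)$ to a set $\hat S$. Unless stated otherwise, $|\hat S|\le k$. Its running time is unrestricted.

### 3.3 Why conditional independence is not the right assumption

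The sufficient condition for submodularity given in [5] is that the features be conditionally independent given each single label. We first note that this condition leaves almost nothing to allocate. The statement is a case of the identifiability of latent-class models [18].

**Proposition 1 (Collapse).** *Suppose the features are conditionally independent given $Y_1$, and also given $Y_2$. If at least three features depend on $Y_1$, then $F_1=F_2$.*

*Proof.* Let $\tilde Y_l$ be the standardised label. For three such features, say $j=1,2,3$, choose centred functions $f_j(X_j)$ with $\mathbb E[f_j\mid Y_1]=\tilde Y_1$. Then $\mathbb Ef_if_j=1$ for $i\ne j$. Hence $Y_2$ is not constant, and $\mathbb E[f_j\mid Y_2]=c_j\tilde Y_2$ with $c_ic_j=1$. After possibly negating $Y_2$, all $c_j=1$.

Now $\mathbb E\tilde Y_1^3=\mathbb Ef_1f_2f_3=\mathbb E\tilde Y_2^3$, so the two labels have the same prior. For any feature $j$ and function $f(X_j)$, pick $i\in\{1,2,3\}\setminus\{j\}$. Then $\mathbb Ef\tilde Y_1=\mathbb Eff_i=\mathbb Ef\tilde Y_2$. So the conditional laws of each feature agree, and by conditional independence so do the joint laws. ∎

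Under that condition, either no label depends on three features or $\alpha$ has no effect. We therefore study the general hypothesis of [5]. Let $\mathcal P$ be the class of laws for which every $F_l$ is submodular.

### 3.4 The minimax law

**Theorem 1 (Minimax law).** *Fix $B\ge2$ and $\varepsilon>0$, and let*
$$\theta=\min\{1,\ \log_B n/k\}.$$
*The following hold as $k\to\infty$, uniformly over $n\ge1$, $k^2\le d\le2^k$, $1\le q\le2^k$, $\alpha\in[0,\infty]$ and $w$.*

*(a) Some selector satisfies $\mathbb E\,W_\alpha(\hat S)\ge\theta\cdot\mathrm{OPT}-O(\log k/k)$ for every law in $\mathcal P$.*

*(b) For every selector, some law in $\mathcal P$ has $\mathrm{OPT}=1-o(1)$ and $\mathbb E\,W_\alpha(\hat S)\le\theta+O(\log^2k/k)$.*

*(c) Consider the laws in $\mathcal P$ for which some $k$ features leave every label with conditional entropy $o(1)$. On these, some selector has expected Bayes Hamming loss at most $(1-\theta)/2+o(1)$. The law in (b) can be chosen of this kind, with expected Bayes Hamming loss at least $(1-\theta)/2-o(1)$.*

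Sections 4–6 contain the proof. The theorem says that the minimax loss of welfare is $1-\theta+o(1)$ bits. A fixed ratio $c\in(0,1]$, with vanishing additive error, has sample complexity $B^{(c+o(1))k}$. For fixed finite $\alpha$, Jensen's inequality and (b) bound the ratio for $\Phi_\alpha$ by $\phi_\alpha(\theta)/\phi_\alpha(1)+o(1)$. The $(1-1/e)$ guarantee of [5] therefore also requires $B^{\Omega(k)}$ samples.

## 4. An optimal low-order filter

Let $\eta=k^{-2}$, and let $r$ be $\lfloor\log_B(n/k^{11})\rfloor$ clipped to $[0,k]$. Then $r/k\ge\theta-O(\log k/k)$.

**Algorithm 1.**

1. For every label $l$ and every set $A$ with $|A|\le r$, compute the empirical coverage $\hat F_l(A)$.
2. Put $f_l(S)=\max_{A\subseteq S,\,|A|\le r}\,(\hat F_l(A)-\eta)_+$.
3. Return a set of size at most $k$ that maximises $W_\alpha(f_1(S),\dots,f_q(S))$.

**Theorem 2 (Label-wise guarantee).** *In the setting of Theorem 1, for large $k$ and every law in $\mathcal P$, with probability at least $1-\eta$,*
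$$\tfrac rkF_l(S)-2\eta\le f_l(S)\le F_l(S)\qquad\text{for all } l \text{ and all } |S|\le k.$$
*On this event Algorithm 1 has $W_\alpha(\hat S)\ge\frac rk\,\mathrm{OPT}-2\eta(1+1/\varepsilon)$.*

*Proof.* The case $r=0$ is trivial, so let $r\ge1$. Two laws at total variation distance $\tau$ share a part of mass $1-\tau$. By (1), their conditional entropies differ by at most $\tau\ln2+h(\tau)$. Their coverages therefore differ by at most $6\sqrt\tau$.

Take $\tau=(\eta/6)^2$ and apply Hoeffding's inequality to every event determined by some pair $(X_A,Y_l)$. All estimates are within $\eta$ of the truth, except with probability
$$q(d+1)^r\,2^{2B^r}e^{-2n\tau^2}\le\eta .$$
Here we used $2n\tau^2\ge k^3B^r/648$.

On this event $f_l\le F_l$ by monotonicity. Next, write $F_l(S)$ as a sum of at most $k$ chain-rule increments, and let $A$ consist of the features with the $r$ largest increments (all of $S$ if $|S|\le r$). By submodularity, $F_l(A)$ is at least their sum, which is at least $\frac rkF_l(S)$.

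Finally, if $x_l\le y_l+2\eta$ and $y\in[0,1]^q$, then $x_l+\varepsilon\le(1+2\eta/\varepsilon)(y_l+\varepsilon)$. Hence $W_\alpha(x)\le W_\alpha(y)+2\eta(1+1/\varepsilon)$. Apply this to $x=\frac rkF(T)$ and $y=f(T)$ for an optimal set $T$. Concavity gives $W_\alpha(x)\ge\frac rk\mathrm{OPT}$, while $W_\alpha(f(T))\le W_\alpha(f(\hat S))\le W_\alpha(\hat S)$. ∎

This proves Theorem 1(a). For the upper bound in (c), take $\alpha=0$ with equal weights, and average the Hellman–Raviv inequality $\mathrm{err}(S)\le H(Y\mid X_S)/(2\ln2)$ [19] over the labels.

## 5. Turning entropy into label information

From here on there is one label $Y$.

### 5.1 Conventions and statement

Fix $D\ge1$ and assume $2k\le d\le k^{D+1}$. Set
$$K=k\ln B,\qquad L=\lceil C_0\ln k\rceil,\qquad\beta=L^{-1/2}.$$
In the proofs, the constants $c$, $C_1$, $C_2$ and those in $O(\cdot)$ depend only on $B$ and $D$, and not on $C_0$. A quantity is *negligible* if its absolute value is at most $k^{O(1)}e^{-cL}$. We fix $C_0\ge10(D+1)$ so large that each of the finitely many negligible bounds below is at most $k^{-2}d^{-5}$. We then take $k$ large.

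Let $\chi(0)=1$, $\chi(1)=-1$ and $\chi=0$ elsewhere. The *seed law* $\nu$ of $(V,X)$ has a uniform hidden sign $V$. Given $V$, the features are independent, with
$$\nu(X_j=x\mid V)=(1+\beta V\chi(x))/B .$$
A law $Q$ of $(V,X)$ is *regular* if

- **(R1)** $|Q(v,x_S)/\nu(v,x_S)-1|\le e^{-L}$ for all $v$, $x_S$ and $|S|\le L^2+2$;
- **(R2)** every point of its support has probability at least $B^{-k}$.

**Theorem 3 (Transfer).** *To every law $Q$ of $(V,X)$ one can associate a random law $P$ of $(X,Y)$ with the following properties.*

*(i) An $n$-sample from $P$, averaged over $P$, can be generated from an $n$-sample from $Q$ by a randomised procedure that does not depend on $Q$.*

*(ii) If $Q$ is regular then, except with negligible probability, the coverage $F_P$ is submodular and, for all $S$,*
$$F_P(S)=\frac{H_Q(X_S)}{K}+O\Big(\frac{L^2}{k}\Big),\qquad \mathrm{err}_P(S)\ge\frac12\Big(1-\frac{H_Q(X_S)}K\Big)-o(1).$$

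The idea is to build $P$ from point masses drawn from $Q$, each carrying an almost fair random label. A point of weight $e^{-\tau}$ stands out in its cell, and reveals its label, roughly when $-\ln Q(x_S)$ exceeds $\tau$. If the mass is spread evenly over the scales $\tau$, the revealed fraction is proportional to the entropy, which is submodular. Two corrections make the submodularity exact. A weak correlation between $Y$ and $V$ handles small sets, and a small admixture absorbs the remaining errors.

### 5.2 The construction

**Weights.** Let $U$ be uniform on $[L,L+K]$ and put
$$R(\lambda)=\mathbb E\,\frac1{1+\lambda e^{-U}} .$$
This is a Stieltjes function with $R(0)=1$. The reciprocal of a non-zero Stieltjes function is a complete Bernstein function [20, Theorem 7.3]. So
$$1/R(\lambda)=1+b\lambda+\int_0^\infty(1-e^{-\lambda t})\varpi(t)\,dt$$
with $b\ge0$ and $\varpi$ completely monotone, hence non-increasing. Integration by parts gives
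$$\psi(\lambda):=\lambda/R(\lambda)=\lambda+b\lambda^2+\int_0^\infty(e^{-\lambda t}-1+\lambda t)\,(-d\varpi(t)).$$
This is the Laplace exponent of a Lévy process with no positive jumps and mean one. The first-passage times of such a process form a subordinator $(\zeta_p)_{p\ge0}$ with
$$\mathbb Ee^{-z\zeta_p}=e^{-p\Lambda(z)},\qquad\Lambda=\psi^{-1}$$
[21, Chapter VII, Theorem 1]. It follows that
$$\Lambda(z)/z=R(\Lambda(z)),\qquad\mathbb E\zeta_p=p,\qquad\operatorname{Var}\zeta_p=2p\,\mathbb Ee^{-U}\le2pe^{-L}.\tag{2}$$
Since $\Lambda(\infty)=\infty$ and $R(\infty)=0$, the variable $\zeta_1$ is almost surely positive and equals the sum of the jumps on $[0,1]$.

**Locations.** Let $\rho^2=C_1L^2/K$, with $C_1$ chosen in Lemma 3. Extend $Q$ and $\nu$ by a label $Y$ such that $YV$ is independent of $(V,X)$ and has mean $\rho$. Place each jump of $\zeta$ on $[0,1]$ at an independent point drawn from $Q$, and call the resulting measure $\sigma$. By the marking theorem for Poisson processes, disjoint events have independent masses. An event of $Q$-probability $p$ has mass distributed as $\zeta_p$. Let $P_1$ be the $(X,Y)$-marginal of $\sigma/|\sigma|$.

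**Admixture.** Under $P_2$ the label is uniform. If $Y=-1$, all features are $0$. If $Y=1$, draw $p$ uniformly from $[0,1/8]$ and let the features be independent Bernoulli$(p)$. Put
$$P=(1-\delta)P_1+\delta P_2,\qquad\delta=k^{-3/2}.$$

*Proof of Theorem 3(i).* Generate the jumps, and draw $n$ of them with replacement, with probabilities proportional to their sizes. Give each distinct jump drawn a fresh sample from $Q$ and a label. Replace each of the $n$ results, independently with probability $\delta$, by a draw from $P_2$. Discard $V$. ∎

### 5.3 The mean information

Let $\Xi=\Xi_1-\ln\Xi_2$, where $\Xi_1$ is standard logistic and $\Xi_2$ is standard exponential, independent of each other and of $U$. The density $f$ of $\Xi$ satisfies
$$f(t)\le e^{-|t|/2}\,\mathbb Ee^{|\ln\Xi_2|/2}\le3e^{-|t|/2}.$$
Let $\Psi$ be the distribution function of $U+\Xi$. Then $\Psi(\tau)$ is the mean of $(\tau-L-\Xi)/K$ clipped to $[0,1]$, and $\Psi''(\tau)=[f(\tau-L)-f(\tau-L-K)]/K$. Hence:

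- **(Ψ1)** $0\le\Psi'\le1/K$ and $|\Psi''|\le3/K$ everywhere.
- **(Ψ2)** On $[2L,K+2]$, both $\Psi''(\tau)$ and $\Psi(\tau)-(\tau-L-\mathbb E\Xi)/K$ are negligible.
- **(Ψ3)** On $[0,K+2]$, $\Psi(\tau)=\tau/K+O(L/K)$.

**Lemma 1 (Mean conditional entropy).** *Let $Z$ be a function of $(V,X)$. For a random point drawn from $Q$, put $a=-\ln Q(Z)$ and $t=-\ln Q(Y\mid Z)$. Then*
$$\mathbb E\,H_\sigma(Y\mid Z)=\mathbb E_Q\int_a^{a+t}(1-\Psi(\tau))\,d\tau .\tag{3}$$

*Proof.* Fix a value of $Z$. Let $\sigma_y$ be its mass jointly with the label $y$, with mean $p_y$. Let $\sigma_\bullet$ and $p$ be the sums over $y$. Frullani's integral gives
$$\sigma_y\ln\frac{\sigma_\bullet}{\sigma_y}=\int_0^\infty\sigma_y\big(e^{-z\sigma_y}-e^{-z\sigma_\bullet}\big)\frac{dz}z .$$
The two masses $\sigma_{\pm1}$ are independent. Taking expectations, substituting $\lambda=\Lambda(z)$ and using (2), we obtain
$$p_y\int_0^\infty\Lambda'(z)\big(e^{-p_y\Lambda(z)}-e^{-p\Lambda(z)}\big)\frac{dz}z
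=p_y\int_0^\infty\frac{e^{-p_y\lambda}-e^{-p\lambda}}{\lambda}R(\lambda)\,d\lambda
=p_y\int_{p_y}^p\mathbb E\,R(\Xi_2/u)\,\frac{du}u .$$
Put $u=e^{-\tau}$ and note that $\mathbb E\,R(\Xi_2e^\tau)=\Pr(U+\Xi>\tau)$. Summing over $y$ and the values of $Z$ gives (3). ∎

Since $\rho\to0$, we always have $0<t\le1$. For $|S|=s$, put $\mu_S=\mathbb E_\nu[V\mid X_S]$ and $\Gamma(s)=\mathbb E_\nu\mu_S^2$. Write $\nu_\pm$ for the law of $X_S$ given $V=\pm1$.

**Lemma 2 (Curvature of the seed).** *The second difference $\Gamma(s+2)-2\Gamma(s+1)+\Gamma(s)$ is at most $0$ for $s\le L^2$, and at most $-c/L^2$ for $s<4L$. Moreover, $\sum_x\sqrt{\nu_+(x)\nu_-(x)}\le e^{-s/(BL)}$.*

*Proof.* Let $\hat\beta=\operatorname{artanh}\beta\le2\beta$. Then
$$1-\Gamma(s)=\sum_x\frac{2\nu_+\nu_-}{\nu_++\nu_-}=\sum_x\sqrt{\nu_+\nu_-}\ \operatorname{sech}\Big(\hat\beta\sum_{j\in S}\chi(x_j)\Big).$$
The function $\operatorname{sech}$ is the characteristic function of a variable $\omega$ with density $\frac12\operatorname{sech}(\pi\omega/2)$. The sum therefore factorises:
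$$1-\Gamma(s)=\mathbb E\,\xi(\omega)^s,\qquad\xi(\omega)=1-\tfrac2B+\tfrac2B\sqrt{1-\beta^2}\cos(\hat\beta\omega).$$
We have $|\xi|\le\xi(0)$ and $1/(BL)\le1-\xi(0)\le1/L$. The last claim follows, because its left side equals $\xi(0)^s$.

The second difference of $\Gamma$ is $-\mathbb E[\xi^s(1-\xi)^2]$. Put $\omega_0=\frac12\min\{1,\sqrt{L/(s+1)}\}$. The event $|\omega|\le\omega_0$ has probability at least $\omega_0/2$. On it,
$$\xi\ge\xi(0)\cos(\hat\beta\omega)\ge\xi(0)\Big(1-\frac1{2(s+1)}\Big),$$
so $\xi^s\ge\xi(0)^s/2$. Negative values of $\xi$ require $|\omega|>\pi\sqrt L/4$, which has probability at most $2e^{-\sqrt L}$. Thus
$$\mathbb E[\xi^s(1-\xi)^2]\ge\xi(0)^s\Big(\frac{\omega_0}{4B^2L^2}-8e^{-\sqrt L}\Big).$$
For $s\le L^2$ we have $\omega_0\ge1/(3\sqrt L)$, so the bracket is positive. For $s<4L$ we have $\omega_0\ge1/4$ and $\xi(0)^s\ge e^{-5}$. ∎

**Lemma 3 (Near-submodularity).** *Let $Q$ be regular and put $\bar I(S)=\ln2-\mathbb E\,H_\sigma(Y\mid X_S)$. Then*
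$$\bar I(S)=\ln2\cdot H_Q(X_S)/K+O(L^2/k).$$
*If $C_1$ is large enough then, with $s=|S|$,*
$$\Delta_{ij}\bar I(S)\le\begin{cases}-1/K+O(L^4/k^2),&s<4L,\\ O(L^4/k^2),&4L\le s\le L^2,\\ \text{a negligible quantity},&s>L^2.\end{cases}$$

*Proof.* Apply (3) with $Z=X_S$. By (R2), $a\le K$. Also $\mathbb E[t\mid X_S]=\ln2-O(\rho^2)$. The first claim now follows from (Ψ3).

*Sets with $s\le L^2$.* For sets of size at most $L^2+2$, (R1) lets us replace $Q$ by $\nu$ in (3) at a cost $O(e^{-L})$. Put $a_S=-\ln\nu(X_S)$. Adding a feature increases $a_S$ by an amount in $[\frac12,\ln 2B]$. Hence $|S|/2\le a_S=O(L^2)$, and $\Psi(a_S+\ln2)=O(L^2/K)$.

Under $\nu$ we have $t=\ln2-\ln(1+\rho\mu_SY)$. Given $X_S$, therefore,
$$\mathbb E\,t=\ln2-\rho^2\mu_S^2/2+O(\rho^4),\qquad\mathbb E(t-\ln2)^2=O(\rho^2).$$
Expand $\int_{a_S}^{a_S+t}\Psi$ around $t=\ln2$. The linear term has mean $O(\rho^2L^2/K)$, and by (Ψ1) the remainder has mean $O(\rho^2/K)$. With $\bar\Psi(a)=\int_a^{a+\ln2}\Psi$, this gives
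$$\bar I(S)=\tfrac12\rho^2\,\Gamma(|S|)+\mathbb E_\nu\bar\Psi(a_S)+O(L^4/k^2).\tag{4}$$

Now expand the four terms of $\Delta_{ij}\mathbb E_\nu\bar\Psi(a_S)$ around $a_S$. Given $X_S=x_S$, the linear terms have mean
$$-\bar\Psi'(a_S)\,I_\nu(X_i;X_j\mid X_S=x_S)\le0 .$$
The remainders total at most $C_2/K$ by (Ψ1), where $C_2$ depends only on $B$. If $s\ge4L$, then $a_S\ge2L$ and they are negligible by (Ψ2). Choose $C_1=2(C_2+1)/c$, with $c$ from Lemma 2. The first two cases follow from (4) and Lemma 2.

*Sets with $s>L^2$.* We have
$$0\le H_\sigma(Y\mid X_S)-H_\sigma(Y\mid V,X_S)\le H_\sigma(V\mid X_S).$$
By concavity and $\mathbb E\sigma=Q$, the right side has mean at most $H_Q(V\mid X_S)$. This is at most $H_Q(V\mid X_{S'})$ for any $S'\subseteq S$ of size $L^2$. By the bound on $h$, (R1) and Lemma 2, it is at most $e^{-L/B}$.

We may thus apply (3) with $Z=(V,X_S)$ at negligible cost. Now $t$ is a function of $YV$, so it is independent of $a$. By (R1) and (R2), $2L\le a\le K$. By (Ψ2), up to a negligible error,
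$$\bar I(S)=\text{const}+\frac{\mathbb E\,t}{K}\,H_Q(V,X_S),$$
where the constant does not depend on $S$. Entropy is submodular, which proves the third case. ∎

### 5.4 From the mean to a single law

Let $N_S$ be the event that fewer than a quarter of the features in $S$ are non-zero.

**Lemma 4 (Concentration).** *Let $f(\sigma)$ be any of $H_\sigma(Y\mid X_S)$, $\mathrm{err}_\sigma(S)$ and $\sigma(N_S)$. Except with negligible probability, $f(P_1)-\mathbb Ef(\sigma)$ is negligible for all three functionals and all $S$ simultaneously.*

*Proof.* Split $[0,1]$ into $N=\lceil e^{L/4}\rceil$ equal intervals. This splits $\sigma$ into $N$ independent pieces. Let $\sigma'$ be the sum of the pieces of mass at most $2/N$. By (2) and Chebyshev's inequality, $\Pr(\sigma\ne\sigma')\le2N^2e^{-L}$, which is negligible. Since $0\le f(\sigma)\le|\sigma|$, the Cauchy–Schwarz inequality shows that $\mathbb E|f(\sigma)-f(\sigma')|$ is negligible too.

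Changing one piece changes $f(\sigma')$ by $O(\ln N/N)$. For the conditional entropy this follows from (1), and for the other two functionals it is immediate. By McDiarmid's inequality, a deviation above $N^{-1/4}$ has probability at most $2\exp(-c\sqrt N/\ln^2N)$. As $\sqrt N\ge d^{5/4}$, we can take a union bound over the $3\cdot2^d$ functionals.

Finally, $f(P_1)=f(\sigma)/|\sigma|$, and $\big||\sigma|-1\big|\le e^{-L/4}$ except with negligible probability. ∎

**Lemma 5 (Margin).** *The function $S\mapsto-H_{P_2}(Y\mid X_S)$ has second differences at most $-c(|S|+1)^{-5}$.*

*Proof.* Let $z_s=\mathbb E(1-p)^s$ and $t_s=-\ln z_s$. For $|S|=s$ the conditional entropy is $\gamma(t_s)$, where
$$\gamma(t)=\tfrac12\big[(1+z)\ln(1+z)-z\ln z\big],\qquad z=e^{-t}.$$
For $t\ge0$, $\gamma$ is decreasing, and $\gamma''=\frac z2\big[\ln(1+\frac1z)-\frac1{1+z}\big]\ge z/16$.

Put $\kappa=t_{s+1}-t_s\le\ln\frac87$. By Cauchy–Schwarz, $t_{s+2}\le t_s+2\kappa$. Hence
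$$\gamma(t_{s+2})-2\gamma(t_{s+1})+\gamma(t_s)\ge\kappa^2\min_{[t_s,\,t_s+2\kappa]}\gamma''\ge c\,\kappa^2z_s .$$
Restricting to $p\le1/(8(s+1))$ gives $z_s\ge c/(s+1)$ and $\kappa\ge z_s-z_{s+1}=\mathbb E\,p(1-p)^s\ge c/(s+1)^2$. ∎

*Proof of Theorem 3(ii).* Work on the event of Lemma 4. By (1),
$$H_P(Y\mid X_S)=(1-\delta)H_{P_1}(Y\mid X_S)+\delta H_{P_2}(Y\mid X_S)+e_S,\qquad0\le e_S\le H_P(M\mid X_S).$$
We always have $e_S\le h(\delta)=O(k^{-3/2}\ln k)$. The formula for $F_P$ follows from Lemma 3, applied to $S$ and to $\emptyset$.

If $|S|\ge4L$, take $S'\subseteq S$ of size $4L$. Under $\nu$, given $V$, each feature is non-zero with probability at least $3/8$. Under $P_2$, given $Y$ and $p$, it is non-zero with probability at most $1/8$. Hoeffding's inequality gives $\nu(N_{S'})\le e^{-L/8}$ and $P_2(N_{S'})\ge1-e^{-L/8}$. By (R1) and Lemma 4, $P_1(N_{S'})$ is negligible. So $X_S$ identifies $M$ with negligible error, and $e_S$ is negligible by Fano's inequality.

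Lemmas 3–5 now give
$$\ln2\cdot\Delta_{ij}F_P(S)\le\begin{cases}-(1-\delta)/K+O(L^4/k^2)+O(k^{-3/2}\ln k),&s<4L,\\ -c\,k^{-3/2}L^{-10}+O(L^4/k^2),&4L\le s\le L^2,\\ -c\,k^{-3/2}d^{-5}+k^{-2}d^{-5},&s>L^2.\end{cases}$$
Each bound is negative for large $k$, so $F_P$ is submodular.

It remains to bound the Bayes error. Fix a cell with $Q(x_S)=p=e^{-a}$, and use the notation of Lemma 1. Then $p_y\ge(1-\rho)p/2\ge p/4$. Take $\lambda=k/p$ and $z=\lambda/R(\lambda)$, so that $\Lambda(z)=\lambda$. Markov's inequality for $e^{-z\sigma_y}$ gives
$$\Pr\big(\sigma_y\le(1-k^{-1/2})\,p_yR(\lambda)\big)\le e^{-k^{-1/2}p_y\lambda}\le e^{-\sqrt k/4}.$$
Since $L\ge\ln k$, we also have $R(\lambda)=\Pr(U+\Xi_1>a+\ln k)\ge1-(a+O(1))/K$. Summing over the cells,
$$\mathbb E\,\mathrm{err}_\sigma(S)\ge\tfrac12\big(1-H_Q(X_S)/K\big)-o(1).$$
Lemma 4 and $\mathrm{err}_P\ge(1-\delta)\,\mathrm{err}_{P_1}$ complete the proof. ∎

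## 6. Hiding the best subset

Let $2\le G\le k^D$ and $d=Gk$. Partition the features into groups $T_1,\dots,T_G$ of size $k$. By Theorem 3, it suffices to hide which group has high entropy.

**Lemma 6 (Hidden entropy).** *Let $1\le n\le B^k$. For every $g^*\in[G]$ there is a random law $Q$ with the following properties.*

*(i) Except with negligible probability, $Q$ is regular, $H_Q(X_{T_{g^*}})\ge(1-O(\beta))K$, and*
$$H_Q(X_S)\le\ln n+|S\cap T_{g^*}|\ln B+O(L^2)\qquad\text{for all }S.$$

*(ii) The law of an $n$-sample from $Q$, averaged over $Q$, is within negligible total variation distance of a law that does not depend on $g^*$.*

*Proof.* A *$g$-cluster* is the following random probability law. Draw $(v,x)$ from $\nu$, and freeze $V=v$ and all features outside $T_g$. The features in $T_g$ remain random, with law $\nu(\cdot\mid v)$. For every $g$, the mean of a $g$-cluster is $\nu$.

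Almost all the mass of $Q$ will lie in $g^*$-clusters. Repeated draws from one cluster would reveal $g^*$. We mask them with a few heavier clusters in the other groups.

*Weights.* Put $J=k^2$ and $n'=nB^{4L^2}$. For $0\le i\le J$ let
$$u_i=u_0(1+e^{2L}i^2),\qquad\text{with } u_0 \text{ chosen so that } n'u_J=1/e .$$
Let $c_0=1$ and $c_i=2\binom{2J}{J+i}/\binom{2J}{J}\le2$ for $i\ge1$. A finite difference of order $2J$ annihilates polynomials of lower degree. So $\sum_i(-1)^ic_i\,p(i^2)=0$ for every polynomial $p$ of degree less than $J$. Define $\lambda_i=c_i\,u_0u_i^{-2}e^{n'(u_i-u_0)}$. Then
$$\sum_{i\text{ even}}\lambda_ie^{-n'u_i}u_i^b=\sum_{i\text{ odd}}\lambda_ie^{-n'u_i}u_i^b\qquad(2\le b\le J+1),\tag{5}$$
$$\lambda_0u_0=1,\qquad\sum_{i\ge1}\lambda_iu_i\le5e^{-2L}.\tag{6}$$

*The law.* Use the even indices $i$ for $g=g^*$ and the odd indices for every other $g$. For each such pair $(g,i)$, independently take a Poisson$(\lambda_i)$ number of independent $g$-clusters, each with weight $u_i$. Let $\tilde Q$ be their weighted sum. By (6), $\mathbb E\tilde Q=\bar m\nu$ with $1\le\bar m\le2$. Let $Q$ be the empirical law of $B^k$ independent draws from $\tilde Q/|\tilde Q|$, or from $\nu$ if $\tilde Q=0$.

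*Regularity.* (R2) is immediate. Every cell in (R1) has $\nu$-probability at least $B^{-2L^2}$. Its $\tilde Q$-mass is compound Poisson with jumps at most $B^{-4L^2}$, and so is $|\tilde Q|$. Given $\tilde Q$, its $Q$-mass is a sum of independent terms at most $B^{-k}\le B^{-4L^2}$. At each of the two stages, a relative deviation above $e^{-2L}$ has probability at most $2\exp(-e^{-4L}B^{2L^2}/6)$. There are at most $2(B+1)^d$ cells. So (R1) holds and $|\tilde Q|\ge1/2$, except with negligible probability.

*Entropies.* By Markov's inequality and (6), two further events hold except with negligible probability:

- There are at most $e^L/u_0$ clusters.
- At most a fraction $1/k$ of the $B^k$ draws come from clusters with $g\ne g^*$.

Take a uniformly chosen one of the $B^k$ draws and condition on its cluster. This gives
$$H_Q(X_S)\le\ln(e^L/u_0)+|S\cap T_{g^*}|\ln B+\ln B,$$
and $\ln(1/u_0)=\ln n+O(L^2)$.

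For the lower bound, fix a value $x$. A draw comes from a $g^*$-cluster and has $X_{T_{g^*}}=x$ with probability at most $((1+\beta)/B)^k$. By the Chernoff bound and a union bound over $x$, no value occurs in this way more than $2(1+\beta)^k$ times, except with negligible probability. Among the draws from $g^*$-clusters, each value then has frequency at most $4((1+\beta)/B)^k$. Hence
$$H_Q(X_{T_{g^*}})\ge(1-1/k)(K-\beta k-\ln4),$$
which proves (i).

*Indistinguishability.* Let each cluster of weight $u_i$ emit a bundle of Poisson$(n'u_i)$ independent draws. The numbers of $g$-clusters that emit exactly $b$ draws are independent Poisson variables. Their means are
$$\sum_i\lambda_ie^{-n'u_i}(n'u_i)^b/b!,$$
summed over the indices used for $g$. Given these numbers, the bundles are independent, with laws that depend only on $(g,b)$. There are three cases.

- For $b=1$, the draw has law $\nu$ for every $g$. The total mean number of such bundles does not depend on $g^*$.
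- For $2\le b\le J+1$, the means do not depend on $g^*$, by (5).
- The expected number of larger bundles is at most $\sum_{g,i}\lambda_i(n'u_i)^{J+2}\le n'\bar m\,e^{-J-1}$, which is negligible.

So the pooled draws are within negligible distance of a law that does not depend on $g^*$.

Given $\tilde Q$, the pooled draws form a Poisson process of intensity $n'\tilde Q$. Except with negligible probability there are at least $n$ of them. A random $n$ of them are then independent draws from $\tilde Q/|\tilde Q|$. To obtain an $n$-sample from $Q$, draw $n$ uniform indices in $[B^k]$ and assign one of these points to each distinct index. None of these steps uses $g^*$, which proves (ii). ∎

**Theorem 4 (Lower bound with an enlarged budget).** *Fix $B\ge2$ and $D\ge1$. Let $k$ be large, $d=Gk$ with $2\le G\le k^D$, and $1\le n\le B^k$. For every selector that returns at most $m\le d$ features, there is a law with one binary label such that:*

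- *its coverage $F$ is submodular;*
- *some set $T$ of $k$ features has $F(T)\ge1-O(1/\sqrt{\log k})$;*
- *the selected set satisfies*
$$\mathbb E\,F(\hat S)\le\frac{\log_Bn}{k}+\frac md+O\Big(\frac{\log^2k}{k}\Big),\qquad
\mathbb E\,\mathrm{err}(\hat S)\ge\frac12\Big(1-\frac{\log_Bn}k-\frac md\Big)-o(1).$$

*Proof.* Draw $g^*$ uniformly, then $Q$ by Lemma 6, then $P$ by Theorem 3, and then an $n$-sample from $P$. By Lemma 6(ii) and Theorem 3(i), the pair formed by $g^*$ and the sample is within negligible distance of an independent pair. For an independent pair, $\mathbb E|\hat S\cap T_{g^*}|\le m/G$. Hence $\mathbb E|\hat S\cap T_{g^*}|/k$ exceeds $m/d$ by at most a negligible amount.

The conclusions of Lemma 6(i) and Theorem 3(ii) fail with negligible probability. So some outcome $(g^*,Q,P)$ satisfies both and has
$$\mathbb E\big[\,|\hat S\cap T_{g^*}|/k\ \big|\ g^*,Q,P\,\big]\le m/d+O(k^{-2}).$$
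Fix this $P$ and let $T=T_{g^*}$. The bounds of Lemma 6(i) and Theorem 3(ii) hold for all sets at once, so they apply to $T$ and to $\hat S$. Combining them gives the claims. ∎

*Proof of Theorem 1(b) and of the lower bound in (c).* If $n\le B^k$, apply Theorem 4 with $G=m=k$. Add $d-k^2$ constant features and let all $q$ labels equal $Y$. Then $W_\alpha(S)=F(S)$ for every $\alpha$ and $w$, and the Bayes Hamming loss is $\mathrm{err}(S)$. If $n>B^k$, then $\theta=1$. It suffices to let one feature encode a uniform label and to make the other features constant. ∎

## 7. Discussion

**Where the difficulty comes from.** The hard law has no synergy: no feature becomes more informative when others are added. The obstacle is redundancy. The features outside $T$ stop adding information after about $\log_B n$ of them, while those in $T$ continue to add it. A sample of size $n$ cannot tell the two kinds apart. In Theorem 4, the only further gain is the term $m/d$, which is the fraction of $T$ that a random guess would contain.

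**Relation to low-order filters.** Low-order criteria are usually presented as a compromise. Under submodularity, Theorem 1 shows that they lose nothing asymptotically in the worst case, provided their order grows as $\log_B n$. The neighbourhood, kernel and variational estimators suggested in [5] may help on particular data. They cannot recover a constant ratio from subexponentially many samples without a further assumption.

**Limitations.** The result is asymptotic in $k$ and its constants are large, so it gives no numerical bound at benchmark budgets. It concerns information and Bayes error, not the accuracy of a classifier trained on the same $n$ samples. The upper bound is for raw coverage. The lower bound also holds for coverage divided by label entropy, because the hard label has entropy $1-o(1)$ bits.

## 8. Conclusion

When label information is submodular, $n$ samples secure the fraction $\min\{1,\log_B n/k\}$ of the optimal $\alpha$-fair welfare, and in the worst case no more.

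**Strengths and benefits to the field.** The law is sharp, covers every selector and every $\alpha\in[0,\infty]$, and holds for binary features. Together with Proposition 1, it locates a gap in the present theory. Conditional independence given each label essentially removes the allocation problem, while submodularity alone requires exponentially many samples.

**Weaknesses.** Algorithm 1 searches over all subsets and is not efficient. The hard laws are adversarial, and we make no claim that real data resemble them.

**Future work.** Three questions remain open. The first is the best ratio attainable in polynomial time. The second is the exact law for the normalised coverage of very rare labels. The third is to find a natural assumption under which labels can differ and polynomially many samples still suffice.
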